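# On learning a near-optimal space decomposition from function values

Claude

*Autonomous unpublished manuscript*

Space decomposition methods change $q$ of the $n$ variables at a time, and their speed depends on which blocks are used. This paper shows that the choice can be learned from function values. Let $f$ be a strictly convex quadratic that is evaluated exactly and has known spectral bounds. Let $1/\Gamma$ be the best rate guaranteed by random line search with any distribution of directions having at most $q$ non-zero entries. A randomized algorithm finds a distribution whose rate is optimal up to logarithmic factors with $\tilde O(q\sqrt{n\Gamma})$ evaluations. Unconstrained minimization then costs $\tilde O(\sqrt{n\Gamma})$ evaluations per digit. The Hessian need not be sparse or separable, and its condition number otherwise enters only through logarithms. When $\Gamma=O(n)$ the learning cost is $\tilde O(nq)$. This is optimal up to logarithms once $q$ exceeds a polylogarithmic threshold, whereas deterministic learning needs nearly $n^2$ evaluations even for $q=2$. We also give a parallel version, a weaker bound for active box constraints, and an extension to smooth functions with uniformly comparable Hessians. Only evaluations are counted: the auxiliary convex programs have $n^{O(q)}$ variables.

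**Keywords:** space decomposition; derivative free; evaluation complexity; preconditioning; parallel

**AMS Subject Classification:** 65K05; 90C56; 90C60

## 1. Introduction

This paper studies the choice of subspaces in derivative-free (DF) methods for

$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n:s\le x\le t\},$$

where $s<t$ and infinite bounds are allowed. García-Palomares, García-Urrea and Rodríguez-Hernández [10] proved convergence of a pattern search whose blocks of variables may be chosen freely, provided that they keep covering all variables. Their experiments show that the choice matters. They found no efficient way to make it when the structure of $f$ is unknown, and drew the blocks at random [10, Sections 1.4 and 4.8]. The same difficulty appears in [3].

Our first objective is to resolve this question, in terms of function evaluations, for strictly convex quadratics without constraints. Suppose that someone who knows $f$ can divide the optimality gap by four, from any starting point, with $k$ exact minimizations over suitable blocks of $q$ variables. Our algorithm is given neither the Hessian nor the blocks. After $\tilde O(q^{3/2}\sqrt{nk})$ evaluations it needs only $\tilde O(\sqrt{nqk})$ evaluations per digit. These counts are at most $\tilde O(q^2k)$ and $\tilde O(qk)$. Our second objective is to bound the cost of learning a decomposition from below.

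The rest of this section covers earlier work, the benchmark and the assumptions. Section 2 presents the sequential algorithm and the main theorem. Section 3 gives a parallel version. Section 4 treats implementation and non-quadratic functions. Section 5 proves lower bounds, and Section 6 states what remains open.

### 1.1 Notation

Except in Section 4.3, $f$ is quadratic with Hessian $A\succ0$. Its unconstrained minimum is $f_*$. The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_B^2=x^TBx$. For a finite set of directions $\mathcal D$ and weights $w\ge0$ we put

$$Q(w)=\sum_{d\in\mathcal D}w_d\,dd^T,\qquad |w|=\sum_d w_d,\qquad \mathrm{KL}(w,w')=\sum_d w_d\ln\frac{w_d}{w'_d}.$$

Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides powers of the logarithm $\ell$ defined in (2).

### 1.2 Derivative free

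Recent accounts of direct search and its parallel versions are [9,16]. A quadratic can be interpolated from $O(n^2)$ values, and randomized Hessian estimation [17] works on the same scale. Accelerated random search [19] needs $O(n\sqrt\chi)$ values per digit, where $\chi$ is the condition number.

Fewer values suffice if the Hessian is sparse [4], and additive blocks can be detected by interaction tests [20]. Both approaches rely on vanishing second derivatives. An efficient decomposition can exist even when no second derivative vanishes.

### 1.3 Space decomposition

Greedy and random selection within a given splitting are analysed in [12]. When $A$ is known, optimal sampling probabilities solve a semidefinite program [11], and blocks can be sampled by their determinants [21]. We use a program of the former kind as the benchmark.

Let $\mathcal V$ be a finite family of non-zero subspaces, each of dimension at most $q$, that together span $\mathbb R^n$. Put $h=q+\ln|\mathcal V|$. The main example is the family $\mathcal V_q$ of all coordinate subspaces of dimension $q$, for which $h\le q(1+\ln n)$.

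**Definition 1.1.** Let $\mathcal C$ be the cone of finite sums of matrices $dd^T$, where each $d$ lies in some $V\in\mathcal V$. The *decomposition cost* of $A$ is

$$\Gamma(A)=\min\{\operatorname{tr}(AQ):Q\in\mathcal C,\ Q\succeq A^{-1}\}.\tag{1}$$

To interpret it, write $Q=Q(w)$ with $d^TAd=1$ for every $d$. Draw $d$ with probability $w_d/|w|$ and minimize $f$ along it. At a point with gradient $g$, the expected decrease is $g^TQg/(2\operatorname{tr}(AQ))$, while the gap is $g^TA^{-1}g/2$. Hence $1/\Gamma(A)$ is the largest expected relative decrease that a distribution of admissible directions can guarantee.

*Remark 1.2.* Always $\Gamma(A)\ge n$. For $\mathcal V_q$ we have $\Gamma(A)\le\kappa n$ whenever $A^{-1}\preceq ZZ^T\preceq\kappa A^{-1}$ for some $Z$ with at most $q$ non-zeros per column. This includes every matrix that is spectrally within a factor $\kappa$ of a block diagonal matrix, with blocks of size at most $q$ on an unknown partition. Such an $A$ can be dense and arbitrarily ill conditioned.

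The same number governs dynamic decompositions. Let $k(A)$ be the least $k$ with this property: from every point, some sequence of $k$ exact unconstrained minimizations along subspaces in $\mathcal V$ divides $f-f_*$ by at least four. The sequence may depend on $f$ and on the starting point.

**Proposition 1.3.** $\ \Gamma(A)/(16h)\le k(A)\le2\Gamma(A)$ *for $n\ge2$.*

*Proof.* At every point some admissible direction multiplies the gap by at most $1-1/\Gamma(A)$. This gives the upper bound.

For the lower bound, use the error $y=A^{1/2}(x-x_*)$, where $x_*$ is the unconstrained minimizer. Let $\Pi_V$ be the orthogonal projector on $A^{1/2}V$. The corrections $u_1,\dots,u_k$ of exact minimizations satisfy $\sum\|u_j\|^2\le\|y\|^2$ by Pythagoras. If $\|y-\sum u_j\|\le\|y\|/2$, then

$$\tfrac12\|y\|^2\le\sum_j y^Tu_j\le\sqrt k\,\|y\|\max_V\|\Pi_Vy\|.$$

Thus $\|y\|^2\le4k(A)\max_V\|\Pi_Vy\|^2$ for all $y$.

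Program (1) is strictly feasible. By duality there is $Y\succeq0$ with $\operatorname{tr}Y=\Gamma(A)$ and $\Pi_VY\Pi_V\preceq\Pi_V$ for all $V$. For $y\sim N(0,Y)$ we have $\mathbb E\exp(\|\Pi_Vy\|^2/4)\le2^{q/2}$. Jensen's inequality gives $\mathbb E\max_V\|\Pi_Vy\|^2\le4h$, and so $\Gamma(A)\le16hk(A)$. ∎

### 1.4 Preconditioning

The closest earlier work is that of Jambulapati et al. [14]. From matrix–vector products they compute near-optimal diagonal preconditioners and recover Laplacian-type structure, including that of inverse M-matrices. They control the full condition number $\kappa$ of the preconditioned matrix, and they bound running time. Their number of products grows like $\kappa^{3/2}$ in the diagonal case. In the setting of Remark 1.2 our count grows like $\sqrt\kappa$. We also approximate $A^{-1}$ from an arbitrary, possibly exponentially large, family of subspaces, without requiring $(A+\lambda I)^{-1}$ to share its structure. The structured approximations of [2] are in Frobenius norm, which does not control small eigenvalues.

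Three ideas below are borrowed:

- The continuation through $A+\lambda I$ is used in [14] and in earlier work cited there.
- Improving a solver from the errors that it fails to reduce is the principle of bootstrap multigrid [6].
- The weight update is an entropic proximal step [7], used as in implicit online learning [15].

The main new ingredient is Lemma 2.1. It shows that a number of Gaussian test vectors logarithmic in the number of candidate directions removes half of the weight still to be placed.

### 1.5 Assumptions

- **A1** $n\ge2$, and $\chi^{-1}I\preceq A\preceq I$ for a known $\chi$. The upper bound only fixes the scale of $f$.
- **A2** Function values and arithmetic are exact, and an interior point $x_0$ of $\mathcal F$ is given.
- **A3** A number $\Gamma\ge\Gamma(A)$ is given. Section 4.1 removes this assumption for minimization.

We put

$$\ell=10+\lceil\log_2(\Gamma\chi)\rceil,\qquad\Lambda=10^6\ell^2\Gamma,\qquad\theta=4^{-\ell}.\tag{2}$$

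### 1.6 Basic tools

For any $d$, $y$ and $\tau>0$,

$$d^TAy=\tau^{-2}\big[f(x_0+\tau d+\tau y)-f(x_0+\tau d)-f(x_0+\tau y)+f(x_0)\big].\tag{3}$$

All four points are feasible when $\tau$ is small. A product $Ay$, or a gradient of $f$, therefore costs $O(n)$ feasible evaluations.

We use two published results.

**Gaussian matrices** [8, Theorem II.13]. For $m\ge q$, the singular values of a standard Gaussian $m\times q$ matrix lie within $\sqrt q+u$ of $\sqrt m$, with probability at least $1-2e^{-u^2/2}$.

**Accelerated coordinate descent** [1]. Consider a $\mu$-strongly convex function with coordinate smoothness constants $L_1,\dots,L_n$. This randomized method multiplies the expected gap by at most $\eta$ using $O(\sum_j\sqrt{L_j/\mu}\,\log(2/\eta))$ partial derivatives.

**Lemma 1.4.** *Let $H=A+D$, where the symmetric matrix $D$, a matrix $P\succ0$ and a vector $c$ are known. Suppose that $P\preceq H$ and $\operatorname{tr}(P^{-1}H)\le\Lambda$. Then $O(\sqrt{n\Lambda}\log(2/\eta))$ evaluations give $\tilde y$ with*

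$$\mathbb E\|\tilde y-H^{-1}c\|_H^2\le\eta^2\|H^{-1}c\|_H^2.$$

*Proof.* The function $\frac12y^THy-c^Ty$ is 1-strongly convex in the variables $P^{1/2}y$. Its constants $L_j$ sum to at most $\Lambda$, so $\sum\sqrt{L_j}\le\sqrt{n\Lambda}$. By (3), each $L_j$ and each partial derivative costs $O(1)$ evaluations. Apply [1] starting from $y=0$. ∎

## 2. Sequential algorithms

The basic step turns Gaussian test vectors into weights and makes no evaluations of its own. Let $P\succ0$ and $\gamma,\rho>0$, and put $\beta=8\rho/\gamma$. Let $z_1,\dots,z_T$ be independent samples from $N(0,S)$, where $S$ is unknown. Starting from uniform weights $w_1$ on $\mathcal D$ with $|w_1|=\gamma$, compute

$$
\begin{aligned}
w_{j+1}&=\operatorname*{argmin}_{w\ge0,\ |w|=\gamma}\Big\{z_j^T(P+Q(w))^{-1}z_j+\beta\,\mathrm{KL}(w,w_j)\Big\},\quad j=1,\dots,T,\\
\bar w&=\frac2T\sum_{j=1}^Tw_j.
\end{aligned}\tag{4}
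$$

The best value attainable with additional weight $\gamma$ is

$$U(P,\gamma)=\min_{w\ge0,\ |w|\le\gamma}\operatorname{tr}\big(S(P+Q(w))^{-1}\big).$$

**Lemma 2.1.** *Scheme (4) satisfies*

$$\mathbb E\min\{\rho,\ U(P+Q(\bar w),\gamma/2)\}\le U(P,\gamma)+\frac{8\rho\ln|\mathcal D|}{T}.$$

*Proof.* Let $\phi_j(w)=z_j^T(P+Q(w))^{-1}z_j$, and let $\nu_j$ be the minimum value in (4). We bound $\nu_j$ from both sides.

*Upper bound.* Let $w^*$ attain $U(P,\gamma)$. By monotonicity we may take $|w^*|=\gamma$. The entropy term makes $w_{j+1}$ strictly positive, so the vector $\nabla\phi_j(w_{j+1})+\beta\ln(w_{j+1}/w_j)$ has equal components. Convexity of $\phi_j$ then gives

$$\nu_j\le\phi_j(w^*)+\beta\,\mathrm{KL}(w^*,w_j)-\beta\,\mathrm{KL}(w^*,w_{j+1}).$$

Since $\mathrm{KL}(w^*,w_1)\le\gamma\ln|\mathcal D|$, summation yields

$$\frac1T\sum_j\mathbb E\nu_j\le U(P,\gamma)+\frac{8\rho\ln|\mathcal D|}{T}.\tag{5}$$

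*Lower bound.* For $P'\succ0$ define

$$\Psi(P')=\min_{v\ge0}\Big\{\operatorname{tr}\big(S(P'+Q(v))^{-1}\big)+\frac\beta4|v|\Big\}.$$

This function is convex, being a partial minimum of a jointly convex function. A minimizer either has $|v|\le\gamma/2$ or pays a penalty larger than $\rho$. Hence

$$\Psi(P')\ge\min\{\rho,U(P',\gamma/2)\}.\tag{6}$$

Condition on $z_1,\dots,z_{j-1}$ and take $P'=P+2Q(w_j)$. Let $v$ be a minimizer for $\Psi(P')$. Put $G=(P'+Q(v))^{-1}$ and $\sigma_d^2=d^TGSGd$. Optimality of $v$ means that $\sigma_d^2\le\beta/4$, with equality when $v_d>0$. Consequently

$$2\operatorname{tr}(SG)-\operatorname{tr}(SGP'G)=\operatorname{tr}(SG)+\sum_dv_d\sigma_d^2=\Psi(P').\tag{7}$$

Let $b=Gz_j$. For every $w$,

$$\phi_j(w)\ge2b^Tz_j-b^TPb-\sum_dw_d(d^Tb)^2.$$

Apply the scalar inequality $a\ln(a/a')-a+a'-au\ge-a'(e^u-1)$ to each weight, with $u=(d^Tb)^2/\beta$. Since $|w|=|w_j|$, we obtain

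$$\nu_j\ge2b^Tz_j-b^TPb-\beta\sum_dw_{j,d}\Big(e^{(d^Tb)^2/\beta}-1\Big).$$

The variable $d^Tb$ is centred Gaussian with variance $\sigma_d^2\le\beta/4$. Therefore

$$\mathbb E\,e^{(d^Tb)^2/\beta}=(1-2\sigma_d^2/\beta)^{-1/2}\le1+2\sigma_d^2/\beta.$$

The conditional expectation of $\nu_j$ is thus at least the left side of (7), which equals $\Psi(P+2Q(w_j))$. Average over $j$, use convexity of $\Psi$, and combine (5) with (6). ∎

Figure 1 repeats (4) until the unplaced weight is negligible.

```
1. Z ← 0,  T ← ⌈128(ℓ+1)h⌉
2. REPEAT 3ℓ times
3.     P ← I/4,  γ ← 384Γ
4.     REPEAT ℓ+1 times
5.         Run (4) with T fresh samples
6.         P ← P + Q(w̄),  Z ← Z + Q(w̄),  γ ← γ/2
7. RETURN Z
```

**Figure 1.** FIT$(\mathcal D,\rho)$: fitting weights to test vectors.

**Lemma 2.2.** *Let $0\prec B\preceq2I$ and $\operatorname{tr}(BS)\le\rho$. Suppose that*

$$\ln|\mathcal D|\le2h,\qquad\max_{d\in\mathcal D}\|d\|^2\le\chi,\qquad Q(w^*)\succeq B^{-1}\ \text{for some }w^*\ge0\text{ with }|w^*|\le48\Gamma.\tag{8}$$

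*Then FIT returns $Z=Q(w)\succ0$ with $|w|\le4608\,\ell\,\Gamma$. With probability at least $1-8^{-\ell}$,*

$$\operatorname{tr}\big(S(Z+B^{-1})^{-1}\big)\le\rho/2.\tag{9}$$

*Proof.* Each run of (4) adds weight $2\gamma$, which gives the bound on $|w|$. All weights are positive and $\mathcal D$ spans $\mathbb R^n$, so $Z\succ0$.

Consider one outer repetition, and let $Z'$ be its contribution to $Z$. Initially $U(P,\gamma)\le\rho/8$, as the weights $8w^*$ show. By Lemma 2.1, each inner repetition increases the expectation of $\min\{\rho,U(P,\gamma)\}$ by at most $\rho/(8(\ell+1))$. Its final expectation is therefore at most $\rho/4$. By Markov's inequality, the final value of $U$ is at most $\rho/2$ with probability at least $1/2$.

At that point $\gamma\le1/(4\chi)$, so $|v|\le\gamma$ implies $Q(v)\preceq I/4$. Hence

$$P+Q(v)\preceq Z'+I/2\preceq Z+B^{-1},$$

and the left side of (9) is at most the final $U$. It suffices that one of the $3\ell$ independent repetitions succeeds. ∎

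Two things are still needed: the test vectors, and a normalization of the directions. The natural normalization $d^TAd=1$ is too expensive to measure for every candidate. Figure 2 estimates it for all candidates at once, one spectral scale at a time.

In the figure, $\xi$ and $\zeta$ are independent standard Gaussian vectors, drawn afresh for each sample. Within a stage,

$$E_0=I,\qquad E_k=(I+Q_kB)^{-1}E_{k-1}.$$

Thus $E_k\xi$ is the error left after $k$ proximal corrections. Neither $B$ nor $E_k$ is ever formed.

```
1. Ĉ ← I/χ
2. FOR i = 0, …, ⌈log₂ χ⌉
3.     λ_i ← 2^(−i);  B stands for A + λ_i I
4.     Draw m = ⌈64(h+3ℓ)⌉ samples g = √λ_i · A B⁻¹ ξ + θζ
5.     Ĉ ← Ĉ + (1/m) Σ g gᵀ
6.     For each V ∈ 𝒱 take a 1/2-net, with at most 5^q points, of the
       unit sphere of V in the Ĉ-norm;  𝒟 ← union of these nets
7.     FOR k = 1, …, 3ℓ
8.         ρ_k ← 4n(3/4)^(k−1)
9.         Q_k ← FIT(𝒟, ρ_k), with samples z = E_(k−1) ξ + θζ
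10.    R_i ← Q_1 + … + Q_(3ℓ)
11. RETURN Q = 2R_i from the last stage
```

**Figure 2.** Sequential algorithm that learns a decomposition.

We first analyse the *ideal run*, in which the samples have exactly the stated laws. There are at most $\ell$ stages. The mean of $\hat C$ at stage $i$ is

$$C_i=\chi^{-1}I+\sum_{j\le i}\Big(\lambda_jA^2(A+\lambda_jI)^{-2}+\theta^2I\Big).$$

**Lemma 2.3.** *We have*

$$\chi^{-1}I\preceq C_i\preceq6A,\qquad A\preceq5C_i+\lambda_iI.\tag{10}$$

*In the ideal run, outside one event of probability at most $8^{-\ell}$ per stage, condition (8) holds and*

$$\tfrac12\operatorname{tr}(C_iZ)\le\operatorname{tr}(\hat CZ)\le2\operatorname{tr}(C_iZ)\qquad\text{for all }Z\in\mathcal C.\tag{11}$$

*Proof.* For an eigenvalue $a$ of $A$,

$$\sum_j\frac{\lambda_ja^2}{(a+\lambda_j)^2}\le\sum_{\lambda_j\le a}\lambda_j+\sum_{\lambda_j>a}\frac{a^2}{\lambda_j}\le4a.$$

Also $\ell\theta^2\le\chi^{-1}\le a$. If $a\ge\lambda_i$, then some $j\le i$ has $a\le\lambda_j<2a$, and its term is at least $2a/9$. This proves (10).

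On each $V$, whiten the samples of line 4 and apply the Gaussian bound with $u^2=2(\ln|\mathcal V|+3\ell)$. We have $\sqrt q+u\le\sqrt m/4$. Outside an event of probability $2e^{-3\ell}\le8^{-\ell}$, the empirical and true covariance forms therefore agree within a factor two on every $V$. Summing over stages gives (11).

The first two conditions in (8) follow from $|\mathcal D|\le5^q|\mathcal V|$ and $\hat C\succeq\chi^{-1}I$. The convex hull of a $1/2$-net of a unit sphere contains the ball of radius $1/2$. If $v\in V$ has unit $\hat C$-norm, we can thus write $v/2=\sum a_dd$ as a convex combination of net points. It follows that $vv^T\preceq4\sum a_ddd^T$.

Apply this to each term of a minimizer $Q^*$ of (1). We obtain $Q(w^*)\succeq Q^*\succeq B^{-1}$ with

$$|w^*|\le4\operatorname{tr}(\hat CQ^*)\le8\operatorname{tr}(C_iQ^*)\le48\Gamma.\qquad∎$$

**Lemma 2.4.** *Suppose that (8) and (11) hold at stage $i$ of the ideal run. Then $\operatorname{tr}(C_iR_i)\le3\cdot10^4\ell^2\Gamma$. With conditional probability at least $1-3\ell\,8^{-\ell}$, also $R_i\succeq(A+\lambda_iI)^{-1}$.*

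*Proof.* The directions have unit $\hat C$-norm, so the trace bound follows from (11) and the weight bound of Lemma 2.2.

Put $X_k=B^{1/2}Q_kB^{1/2}$ and $\delta_k=\operatorname{tr}(E_k^TBE_k)$. The samples in round $k$ have covariance $S_k=E_{k-1}E_{k-1}^T+\theta^2I$. Clearly $\operatorname{tr}(BS_1)\le\rho_1$.

Suppose that $\operatorname{tr}(BS_k)\le\rho_k$ and that (9) holds in round $k$. Since $(I+X_k)^{-2}\preceq(I+X_k)^{-1}$,

$$\delta_k\le\operatorname{tr}\big(S_k(Q_k+B^{-1})^{-1}\big)\le\rho_k/2.$$

Then $\operatorname{tr}(BS_{k+1})\le\rho_k/2+2n\theta^2\le\frac34\rho_k$, and the induction continues. With the stated probability we reach

$$\|B^{1/2}E_{3\ell}B^{-1/2}\|^2\le\chi\,\delta_{3\ell}\le1/16.$$

Take any $y_0$ and let $y_k=(I+X_k)^{-1}y_{k-1}$. Then $\|y_{3\ell}\|\le\|y_0\|/4$. Moreover

$$y_{k-1}-y_k=X_ky_k,\qquad\|y_{k-1}\|^2\ge\|y_k\|^2+2y_k^TX_ky_k.$$

Hence $\sum_ky_k^TX_ky_k\le\|y_0\|^2/2$. By Cauchy–Schwarz,

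$$\tfrac34\|y_0\|^2\le y_0^T(y_0-y_{3\ell})=\sum_ky_0^TX_ky_k\le\Big(\sum_ky_0^TX_ky_0\Big)^{1/2}\frac{\|y_0\|}{\sqrt2}.$$

Thus $\sum_kX_k\succeq I$, which means $R_i\succeq B^{-1}$. ∎

**Theorem 2.5.** *Under A1–A3, the algorithm of Figure 2 can be implemented with*

$$O\big(\ell^8\,h\sqrt{n\Gamma}\big)$$

*feasible function evaluations. With probability at least $0.99$ it returns $Q\in\mathcal C$, as an explicit weighted set of directions, such that*

$$Q\succeq A^{-1},\qquad\operatorname{tr}(AQ)\le\Lambda=O(\ell^2\Gamma).\tag{12}$$

*Proof.* If $h>n$, read all of $A$ by (3). This takes $O(n^2)=O(h\sqrt{n\Gamma})$ evaluations, after which the ideal run needs no more. The sampling argument below is therefore needed only for $h\le n$.

*The ideal run.* The failure events in Lemmas 2.3 and 2.4 have total probability at most $4\ell^28^{-\ell}\le2^{-\ell}$. Suppose that none occurs. At the last stage $\lambda_i\le\chi^{-1}$, so $A+\lambda_iI\preceq2A$ and $A\preceq6C_i$. Lemma 2.4 then gives (12).

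*The linear systems.* Let $Z$ be $R_i$ or one of the matrices $Q_k$ of stage $i$. Put $P_Z=Z^{-1}+\lambda_iI$. Then $P_Z^{-1}\preceq Z$ and $\lambda_iP_Z^{-1}\preceq I$. As long as no failure has occurred, (10) gives

$$\operatorname{tr}(P_Z^{-1}A)\le5\operatorname{tr}(C_iZ)+n\le1.5\cdot10^5\ell^2\Gamma+n.\tag{13}$$

Line 4 needs $AB^{-1}\xi=\xi-\lambda_iB^{-1}\xi$. Apply Lemma 1.4 with $H=B$. At stage 0 take $P=I$. At a later stage take

$$P=\tfrac14\big(R_{i-1}^{-1}+\lambda_{i-1}I\big)\preceq\tfrac14(A+4\lambda_iI)\preceq B.$$

The trace condition follows from (13) for stage $i-1$.

Line 9 needs maps of the form

$$x\mapsto(I+Q_kB)^{-1}x=x-H^{-1}Bx,\qquad H=B+Q_k^{-1}=A+P_{Q_k}.$$

Compute $Bx$ with $O(n)$ evaluations and apply Lemma 1.4 with $P=P_{Q_k}$. The trace condition again follows from (13).

*Inexact solutions.* Each map in line 9 is non-expansive in the $B$-norm. Since $H\succeq B$, we have $\|H^{-1}Bx\|_H\le\|x\|_B$. Its computed value therefore has root mean square error at most $\eta\|x\|_B$ in the $B$-norm. After at most $3\ell$ maps, that error is at most $((1+\eta)^{3\ell}-1)\|\xi\|_B$.

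For $\eta\le1/(3\ell)$, the expected Euclidean error of a sample in line 9 is thus at most $6\ell\eta\sqrt{2n\chi}$. For a sample in line 4 it is at most $\eta\sqrt n$.

The total variation distance between $N(a,\theta^2I)$ and $N(a',\theta^2I)$ is at most $\|a-a'\|/\theta$. Because of the terms $\theta\zeta$, we can couple the actual and ideal runs sample by sample, up to the first failure. There are $O(\ell^5h)$ samples, and $h,n,\chi\le2^\ell$. Choose $\eta=2^{-c\ell}$ with a sufficiently large absolute constant $c$. The probability of a discrepancy is then at most $2^{-\ell}$.

The output depends on $f$ only through the samples. Hence (12) holds with probability at least $1-2^{1-\ell}\ge0.99$.

*The count.* Each of the $O(\ell^5h)$ samples uses at most $3\ell$ systems. Each system costs $O(\ell\sqrt{n\Lambda})=O(\ell^2\sqrt{n\Gamma})$ evaluations. The solver runs for a preset number of steps, so the count also holds when a failure occurs. ∎

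In the following corollaries A1–A3 hold and $0<\epsilon\le1/2$.

**Corollary 2.6.** *Let $\mathcal F=\mathbb R^n$. After the evaluations of Theorem 2.5, another $O(\ell\sqrt{n\Gamma}\log(1/\epsilon))$ evaluations give $x$ with $f(x)-f_*\le\epsilon(f(x_0)-f_*)$, with overall probability at least $0.98$.*

*Proof.* Use Lemma 1.4 with $H=A$, $P=Q^{-1}$, $c=-\nabla f(x_0)$ and $\eta^2=\epsilon/100$. Put $x=x_0+\tilde y$ and apply Markov's inequality. ∎

**Corollary 2.7.** *Let $\mathcal F=\mathbb R^n$ and $\mathcal V=\mathcal V_q$. Given $k\ge k(A)$, take $\Gamma=\min\{16hk,n\chi\}$. Then $\ell=O(\log(n\chi))$, and the total count in Corollary 2.6 is*

$$\tilde O\big(q^{3/2}\sqrt{nk}+\sqrt{nqk}\,\log(1/\epsilon)\big)\ \le\ \tilde O\big(q^2k+qk\log(1/\epsilon)\big).$$

*Proof.* This $\Gamma$ satisfies A3, by Proposition 1.3 and because $\chi I$ is feasible in (1). The last inequality uses $n\le\Gamma(A)\le16hk$. ∎

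When bounds may be active, we obtain a weaker estimate.

**Corollary 2.8.** *Let $\mathcal F$ be any box. After the evaluations of Theorem 2.5, another $O(n\Lambda^{1/3}\log(1/\epsilon))$ feasible evaluations give $x\in\mathcal F$ with*

$$f(x)-\min_{\mathcal F}f\le\epsilon\big(f(x_0)-\min_{\mathcal F}f\big),$$

*with overall probability at least $0.98$. For $\Gamma=O(n)$ the total is $\tilde O(nh+n^{4/3}\log(1/\epsilon))$.*

*Proof.* Let $r=\lceil\Lambda^{1/3}\rceil$. If $2r\ge n$, read $A$ and $\nabla f(x_0)$ completely. Otherwise put $W=Q^{1/2}AQ^{1/2}$. By (12), $W\succeq I$ and $\operatorname{tr}W\le\Lambda$.

Draw a standard Gaussian $n\times2r$ matrix $\Omega$, and let $\Pi$ project on the range of $W^{1/2}\Omega$. The matrix

$$\hat W=W\Omega(\Omega^TW\Omega)^{-1}\Omega^TW=W^{1/2}\Pi W^{1/2}$$

costs $O(nr)$ evaluations. Theorem 10.6 of [13], with target rank and oversampling both equal to $r$, gives

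$$\mathbb E\|(I-\Pi)W^{1/2}\|\le7\sqrt{\operatorname{tr}W/r}.$$

With probability at least $0.99$ we therefore have

$$\tfrac12(I+\hat W)\preceq W\preceq O(\Lambda^{2/3})(I+\hat W).$$

So $f$ has condition number $O(\Lambda^{2/3})$ in a known Euclidean metric. In that metric, the accelerated projected gradient method [18] needs $O(\Lambda^{1/3}\log(1/\epsilon))$ gradients. Its projections use no evaluations. ∎

## 3. Parallel algorithms

The parallel method of [10] communicates rarely and survives the loss of all processors but one. Learning a decomposition is compatible with both properties.

Assume synchronous processors, reliable broadcast and a shared random seed. Call the samples of one execution of line 4 or line 9 in Figure 2 a *batch*. The seed assigns independent random numbers to every sample in advance.

**Proposition 3.1.** *Under A1–A3, with $p\le h\le n$ and no crashes, $p$ processors can execute the algorithm of Theorem 2.5 with $O(\ell^2)$ exchanges and $O(\ell^8h\sqrt{n\Gamma}/p)$ evaluations each. If processors crash but at least one survives, the output is unchanged, and each crash adds at most one exchange.*

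*Proof.* There are $O(\ell^2)$ batches, each with at least $h$ samples. The computation of a sample depends only on earlier batches and on its own random numbers. Split each batch evenly, broadcast the results, and let every processor compute the weights.

If samples are missing after an exchange, divide them among the survivors and repeat. Every repetition is caused by a new crash. A sample has the same value whichever processor computes it, so the output does not change. ∎

With about $h$ processors, learning thus takes as many consecutive evaluations as one digit in Corollary 2.6, up to logarithmic factors.

## 4. Implementation issues

### 4.1 Input data

If no bound on $\Gamma(A)$ is known, run the complete minimization with $\Gamma=n,2n,4n,\dots$ and retain the point of least value. Every run has a preset budget, and the budgets grow geometrically. The guarantees of Corollaries 2.6–2.8 hold as soon as the first run with $\Gamma\ge\Gamma(A)$ ends. The total cost increases by a constant factor. This procedure provides no stopping certificate.

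### 4.2 Search directions

A sum $Q$ of rank-one positive semidefinite matrices has a reweighted subsum $Q'$ with $O(n)$ terms and $Q\preceq Q'\preceq2Q$ [5]. Finding it needs no evaluations.

For $\mathcal V_q$, the output of Theorem 2.5 can therefore be reduced to $O(n)$ directions, each with at most $q$ non-zeros. Their curvatures cost $O(n)$ further evaluations. Random line search along them, as in Section 1.3, multiplies the expected gap by at most $1-1/(2\Lambda)$ per step. Their supports are the learned blocks, and they may overlap.

### 4.3 Non-quadratic functions

**Proposition 4.1.** *Let $\mathcal F=\mathbb R^n$ and $f\in C^2$. Assume A1–A3 with $A=\nabla^2f(x_0)$, and suppose that $\omega^{-1}A\preceq\nabla^2f(x)\preceq\omega A$ for all $x$ and a known $\omega$. For every sufficiently small difference step $\tau$, depending on $f$ and the other data,*

$$O\big(\ell^8h\sqrt{n\Gamma}+\omega\ell\sqrt{n\Gamma}\log(1/\epsilon)\big)$$

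*evaluations reduce the gap by a factor $\epsilon\in(0,1/2]$ with probability at least $0.9$.*

*Proof.* Run Figure 2 with the quotient (3). As $\tau\to0$, it converges to $d^TAy$ locally uniformly in $(d,y)$. The solver of Lemma 1.4 takes a fixed number of steps. Its iterates and sampling probabilities depend continuously on the measured quantities.

For each history, the next sample before the addition of $\theta\zeta$ therefore converges in law to its quadratic counterpart. After that addition it converges in total variation. There are finitely many samples, so dominated convergence shows that the law of $Q$ converges in total variation as well.

Given (12), the function $y\mapsto f(x_0+Q^{1/2}y)$ is $\omega^{-1}$-strongly convex. It has coordinate smoothness constants $\omega(Q^{1/2}AQ^{1/2})_{jj}$, whose sum is at most $\omega\Lambda$. With exact derivatives, [1] gives expected relative gap at most $\epsilon/100$ in $O(\omega\sqrt{n\Lambda}\log(1/\epsilon))$ steps.

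With difference quotients, the final point converges in law to that of this run. If $x_0$ is not optimal, the set of points with relative gap below $\epsilon$ is open. The success probability then has lower limit at least $0.98$ as $\tau\to0$. Returning the better of $x_0$ and the final point covers the remaining case. ∎

### 4.4 Arithmetic cost

Problem (4) is convex and has at most $5^q|\mathcal V|$ variables. For $\mathcal V_q$ this is at most $(5n)^q$, which is polynomial in $n$ for fixed $q$ but exponential in $q$. No attempt was made to reduce the constants or the power of $\ell$.

## 5. Lower bounds

These bounds concern the task solved in Theorem 2.5, rather than minimization. An algorithm evaluates $f(x)=\frac12x^TAx$. It *achieves quality $K$* if it returns a matrix $Q$, not necessarily in $\mathcal C$, with

$$Q\succeq A^{-1},\qquad\operatorname{tr}(AQ)\le Kn.$$

The spectra below lie in an interval $[\delta,3]$, which gives A1 after scaling.

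### 5.1 Deterministic algorithms

**Theorem 5.1.** *Let $\mathcal V=\mathcal V_2$, $n\ge4$, $K\ge3$ and $\delta=1/(13K)$. Suppose that a deterministic algorithm achieves quality $K$ for every $A$ with spectrum in $[\delta,3]$ and $\Gamma(A)\le3n$. Then it uses more than $\delta^2n^2/32$ evaluations on some such $A$.*

*Proof.* Suppose that on $A=I$ it evaluates $f$ at $x_1,\dots,x_m$ with $m\le\delta^2n^2/32$, and returns $Q$. At least $n/2$ indices satisfy $Q_{ii}\le2K$. They form at least $n^2/16$ pairs.

The matrices $F_{ij}=e_ie_j^T+e_je_i^T$ of these pairs are orthogonal and have squared Frobenius norm 2. Let $\Pi$ project on the span of the matrices $x_lx_l^T$. Since $\sum\|\Pi F_{ij}\|_F^2\le2m$, some pair has $\|\Pi F_{ij}\|_F\le\delta$. Put

$$A'=I+(1-2\delta)F_{ij},\qquad A=A'-(1-2\delta)\Pi F_{ij}.$$

The matrix $A$ gives the same answers as $I$, and hence the same output $Q$.

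Since $A'\succeq2\delta I$, we have $A'/2\preceq A\preceq3A'/2$. The spectrum of $A$ thus lies in $[\delta,3]$. The matrix $2(A')^{-1}\in\mathcal C$ shows that $\Gamma(A)\le3n$. But for $v=(e_i-e_j)/\sqrt2$,

$$v^TA^{-1}v\ge\frac1{v^TAv}\ge\frac1{3\delta}>4K\ge v^TQv.$$

This contradicts $Q\succeq A^{-1}$. ∎

For $K$ a sufficiently large multiple of $\log^2n$, Theorem 2.5 handles this class with $\tilde O(n)$ evaluations. Randomization therefore saves a factor of nearly $n$.

### 5.2 Randomized algorithms

**Theorem 5.2.** *There are absolute constants $c,c'>0$ with the following property. Let $K\ge1$ and $\delta=1/(960K)$, and let $q\ge c'K^2\ln n$ divide $n$. Fix a partition into blocks of size $q$. Suppose that an algorithm with at most $m$ evaluations achieves quality $K$, with probability at least $2/3$, for every $A$ that is block diagonal on this partition and has spectrum in $[\delta,3]$. Then $m\ge c\,nq/K^2$.*

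*Proof.* Put $q_2=\lfloor\delta^2q/2\rfloor$, $q_1=q-q_2$ and $r=nq_2/q$. Let $Z$ be block diagonal with $n/q$ blocks of size $q_1\times q_2$, whose entries are independent $N(0,1/q_1)$. After reordering the variables, take

$$A=\begin{pmatrix}aI&Z\\Z^T&aI\end{pmatrix},\qquad a=1+3\delta.$$

For large $c'$, the Gaussian bound puts all $r$ singular values of $Z$ in $[1-2\delta,1+2\delta]$ with probability at least $5/6$. In that case $A$ is admissible. Let $\mathcal E$ be the event that this happens and the algorithm succeeds. Then $\Pr(\mathcal E)\ge1/2$.

Replace the output by $Q'=2Q(I+\delta Q)^{-1}$, or by zero if it is not positive semidefinite. Always $0\preceq Q'\preceq(2/\delta)I$. On $\mathcal E$ we have $Q'\succeq A^{-1}$ and $\operatorname{tr}(AQ')\le2Kn$. Only $r$ eigenvalues of $A$ are then below 1, so

$$\operatorname{tr}Q'\le2Kn+2r/\delta\le3Kn.$$

On $\mathcal E$, the leading block of $Q'$ satisfies $Q'_{11}\succeq(aI-ZZ^T/a)^{-1}$. Summing over the singular values $\sigma$ of $Z$ gives

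$$\operatorname{tr}(Z^TQ'_{11}Z)\ge\sum_\sigma\frac{a\sigma^2}{a^2-\sigma^2}\ge\frac r{20\delta}.\tag{14}$$

Each evaluation reveals one linear functional of $Z$. Orthonormalize these functionals in the order in which they are asked. By rotational invariance, the answers are independent $N(0,1/q_1)$ variables. Given the answers and the algorithm's random choices, the unmeasured component of $Z$ keeps its Gaussian law.

Replace the measured component by a fresh Gaussian one, and call the result $Z'$. Then $Z'$ has the law of $Z$ and is independent of $Q'$. Moreover

$$\mathbb E\|Z-Z'\|_F^2\le2m/q_1,\qquad\mathbb E\,Z'Z'^T=(q_2/q_1)I.$$

We also have

$$\operatorname{tr}(Z^TQ'_{11}Z)\le2\operatorname{tr}(Z'^TQ'_{11}Z')+\frac4\delta\|Z-Z'\|_F^2.$$

Multiply this by the indicator of $\{\operatorname{tr}Q'\le3Kn\}$ and take expectations. By (14) and $q_1\ge q/2$,

$$\frac r{40\delta}\le12Kr+\frac{16m}{\delta q}.$$

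Since $12K=1/(80\delta)$, we conclude that $m\ge nq_2/1280\ge\delta^2nq/5120$. ∎

All admissible matrices here have $\Gamma(A)=n$ for $\mathcal V_q$. Taking $K$ of order $\log^2n$ shows that the count $\tilde O(nq)$ of Theorem 2.5 is optimal up to logarithms, once $q$ exceeds a constant multiple of $\log^5n$. This holds even when the partition is disclosed.

## 6. Final remarks

For strictly convex quadratics, a space decomposition that is optimal up to logarithmic factors can be learned from exact function values. The learning cost is $\tilde O(q)$ times our bound for one digit of accelerated minimization with the best decomposition. Without constraints, the resulting method competes with every dynamic sequence of exact block minimizations, in the sense of Corollary 2.7. Randomization is necessary for a nearly linear learning cost.

These are complexity results, and no numerical experiments were performed. The auxiliary programs are exponentially large in $q$, and noisy values are not covered. We have not shown that the dependence on $\Gamma$ is optimal when $\Gamma\gg n$. With active bounds and $\Gamma=O(n)$, we prove $\tilde O(n^{4/3})$ evaluations per digit, and whether $\tilde O(n)$ is possible remains open. The case in which the best decomposition changes substantially from one region to another is also open.

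## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, *Even faster accelerated coordinate descent using non-uniform sampling*, Proc. ICML, 2016, pp. 1110–1119.

[2] N. Amsel et al., *Query efficient structured matrix learning*, arXiv preprint, 2025.

[3] C. Audet, J.E. Dennis, Jr., and S. Le Digabel, *Parallel space decomposition of the mesh adaptive direct search algorithm*, SIAM J. Optim. 19 (2008), pp. 1150–1170.

[4] A.S. Bandeira, K. Scheinberg, and L.N. Vicente, *Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization*, Math. Program. 134 (2012), pp. 223–257.

[5] J. Batson, D.A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012), pp. 1704–1721.

[6] A. Brandt, J. Brannick, K. Kahl, and I. Livshits, *Bootstrap AMG*, SIAM J. Sci. Comput. 33 (2011), pp. 612–632.

[7] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3 (1993), pp. 538–543.

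[8] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[9] K.J. Dzahini, F. Rinaldi, C.W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[10] U.M. García-Palomares, I.J. García-Urrea, and P.S. Rodríguez-Hernández, *On sequential and parallel non-monotone derivative-free algorithms for box constrained optimization*, Optim. Methods Softw. 28 (2013), pp. 1233–1261.

[11] R.M. Gower and P. Richtárik, *Randomized iterative methods for linear systems*, SIAM J. Matrix Anal. Appl. 36 (2015), pp. 1660–1690.

[12] M. Griebel and P. Oswald, *Greedy and randomized versions of the multiplicative Schwarz method*, Linear Algebra Appl. 437 (2012), pp. 1596–1610.

[13] N. Halko, P.-G. Martinsson, and J.A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011), pp. 217–288.

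[14] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, Adv. Neural Inf. Process. Syst. 36, 2023.

[15] B. Kulis and P.L. Bartlett, *Implicit online learning*, Proc. ICML, 2010.

[16] S. Le Digabel, A. Lesage-Landry, S. Mendoza, and C. Tribes, *Parallel versions of the mesh adaptive direct search algorithm*, arXiv:2607.08872, 2026.

[17] D. Leventhal and A.S. Lewis, *Randomized Hessian estimation and directional search*, Optimization 60 (2011), pp. 329–345.

[18] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[19] Y. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math. 17 (2017), pp. 527–566.

[20] M.N. Omidvar, X. Li, Y. Mei, and X. Yao, *Cooperative co-evolution with differential grouping for large scale optimization*, IEEE Trans. Evol. Comput. 18 (2014), pp. 378–393.

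[21] A. Rodomanov and D. Kropotov, *A randomized coordinate descent method with volume sampling*, SIAM J. Optim. 30 (2020), pp. 1878–1904.
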